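\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ball}{\overline B}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\diam}{diam}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Prop}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{Definition}{Definition}

\title{Pointwise characterization of sets with quadratic\\
modulus of convexity in normed spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Omega$ be a closed connected set with at least two points in a real
normed space $X$ of dimension at least $2$, and let $\delta_\Omega$ be its
modulus of convexity. We characterize the inequality
$\limsup_{\eps\to0}\delta_\Omega(\eps)/\eps^2\ge 1/(8r)$, which in Hilbert
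space means strong convexity with radius $r$, by pointwise conditions. One of
them does not presuppose convexity. Another, for convex sets with interior
points, is needed only at almost every boundary point. The inequality is also
equivalent to the global bound $\delta_\Omega(\eps)\ge r\ln\cosh(\eps/(2r))$,
which is attained for $\eps\le r\ln 2$ in the plane with the maximum norm. In
particular, $\delta_\Omega(\eps)/\eps^2$ has a finite limit at $0$ if $\Omega$
is convex and $\Omega\ne X$.
\end{abstract}

\section{Introduction}

That the convexity of a closed connected set can be tested locally goes back to
Tietze and Nakajima \cite{Tietze,Nakajima}, and Mayer \cite{Mayer} found
counterparts for sets that contain circular arcs in place of segments. Balashov
and Repov\v{s} \cite{BR11} and Weber and Rei\ss ig \cite{WR} later expressed
Mayer's property through the second order behavior of moduli of convexity.
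Their characterizations are confined to Hilbert space. This paper extends them
to arbitrary normed spaces and weakens their local hypotheses, in Hilbert space
as well.

In all that follows, $X$ is a real normed space, not necessarily complete, with
$\dim X\ge2$. Open and closed balls are written $B(c,r)$ and $\ball(c,r)$,
limits in $\eps$ are taken through positive values, and
$\sup\emptyset=-\infty$.

\begin{Definition}
The \emph{modulus of convexity} \cite{Polyak} of $\Omega\subseteq X$ is
\[
\delta_\Omega(\eps)=\sup\bigl\{\delta\ge0 \bigm| x,y\in\Omega,\ \|x-y\|=\eps
\Longrightarrow \ball((x+y)/2,\delta)\subseteq\Omega\bigr\}.
\]
A closed subset of a Hilbert space is \emph{$r$-convex}, or strongly convex
with radius $r$, if it is the intersection of a possibly empty family of closed
balls of radius $r$.
\end{Definition}

Our starting point is the main theorem of \cite{WR}. The modulus
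$\delta^\circ_{\Omega,x}$ in it, recalled in Section~\ref{s:results}, involves
only chords with end point $x$.

\begin{Theorem}[{\cite[Theorem 2.2]{WR}}]\label{t:WR}
For $r>0$ and a closed connected subset $\Omega$ of a Hilbert space, these
statements are equivalent:
\begin{enumerate}
\item[(a)] $\Omega$ is $r$-convex;
\item[(b)] $\lim_{\eps\to0}\delta_\Omega(\eps)/\eps^2\ge1/(8r)$;
\item[(c)] $\Omega$ is convex, and every $x\in\Omega$ satisfies
$\liminf_{\eps\to0}\delta^\circ_{\Omega,x}(\eps)/\eps^2\ge1/(8r)$.
\end{enumerate}
\end{Theorem}

For convex sets, the equivalence of (a) and (b) was proved in \cite{BR11} under
the assumption that the limit exists. Its existence in Hilbert space is
\cite[Theorem 2.1]{WR}. Subsequent work has produced many further descriptions
of $r$-convex sets in Euclidean and Hilbert spaces, see \cite{GI}. The most
recent ones use supporting balls of constant or variable radius, which are
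required to contain the whole set \cite{NT,NaT,Nour}. In Euclidean $\R^n$, the
passage from curvature bounds for a nonsmooth convex body to inclusions in
balls is the classical subject of Blaschke's rolling theorem
\cite{BS}, \cite[Section 3.2]{Schneider}, and we claim no novelty for that
passage in Euclidean space.

Less is known for other norms. A uniformly convex proper subset of a Banach
space satisfies $\delta_\Omega(\eps)=O(\eps^2)$ \cite{BR09}. For the unit ball,
an inequality of Figiel \cite{Figiel} shows that the upper and lower limits of
$\delta_\Omega(\eps)/\eps^2$ agree up to a universal factor. The question of
what the modulus says about the geometry of a set in a Banach space is raised
in \cite{BR11}. Theorem~\ref{t:WR} cannot be carried over literally: a square
is a ball of the maximum norm, and its modulus vanishes near $0$.

We show that the theorem does hold in every normed space once (a) is read as
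the property of containing short arcs of curvature at most $1/r$. Moreover,
the lower limit in (c) may be replaced by an upper limit, so that each point is
tested only along a sequence of scales of its own. If $\Omega$ has interior
points, only almost every boundary point needs to be tested. With a different
pointwise modulus, tested at all boundary points, the hypothesis of convexity
can be dropped. Finally, these conditions imply an explicit lower bound for
$\delta_\Omega$, which for small $\eps$ is the best one valid for all norms.
The existence of the limit in (b) in normed spaces follows from this bound.

\section{The main results}\label{s:results}

We write $v\perp w$ if $\|v+\lambda w\|\ge\|v\|$ for all $\lambda\in\R$. This
is Birkhoff orthogonality, and it is the usual orthogonality in Hilbert space.

\begin{Definition}
For $x\in\Omega\subseteq X$ and $\eps>0$, let
\begin{align*}
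\delta^\circ_{\Omega,x}(\eps)&=\sup\bigl\{\delta\ge0 \bigm|
y\in\Omega,\ \|x-y\|=\eps,\ \|v\|=1,\ v\perp x-y
\Longrightarrow \tfrac{x+y}2+\delta v\in\Omega\bigr\},\\
\delta^*_{\Omega,x}(\eps)&=\sup\bigl\{\delta\ge0 \bigm|
y,z\in\Omega\cap\ball(x,50\eps),\ \|y-z\|\ge\eps
\Longrightarrow \ball(\tfrac{y+z}2,\delta)\subseteq\Omega\bigr\}.
\end{align*}
\end{Definition}

In Hilbert space, $\delta^\circ_{\Omega,x}$ is the modulus of \cite{WR}. The
constant $50$ has not been optimized.

\begin{Definition}
Let $r>0$. An \emph{$r$-arc} is a $C^2$ map $\gamma\colon[0,1]\to X$ of length
at most $r/3$ such that $\gamma'\ne0$ and $r\|\gamma''\|\le\|\gamma'\|^2$
everywhere.

A point $x\in\partial\Omega$ is \emph{$r$-flat} if there are linearly
independent unit vectors $v,u$, a number $k\in[0,1/r)$ and a continuous
function $g(t)=-kt^2/2+o(t^2)$ such that, for all $(t,s)$ near $(0,0)$,
\begin{equation}\label{e:flat}
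x+tv+su\in\Omega\iff s\le g(t).
\end{equation}

A set $E\subseteq X$ is \emph{negligible} if there is a dense set of affinely
independent triples in $X^3$ whose affine hulls meet $E$ in sets of
one-dimensional Hausdorff measure zero.
\end{Definition}

If $\dim X=n<\infty$, every set of $(n-1)$-dimensional Hausdorff measure zero
is negligible, because almost every translate of a given plane meets it in a
set of length zero \cite[Theorem 7.7]{Mattila}. In an infinite-dimensional
Banach space, every $\sigma$-compact set $E$ is negligible. Indeed, for each
two-dimensional subspace $P$ the set $E+P$ has empty interior by Baire's
theorem.

\begin{Theorem}\label{t:limit}
If $\Omega\subsetneq X$ is closed and convex and has at least two points, then
$\lim_{\eps\to0}\delta_\Omega(\eps)/\eps^2$ exists and is finite.
\end{Theorem}

\begin{Theorem}\label{t:main}
Let $r>0$, and let $\Omega\subseteq X$ be a closed connected set with at least
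two points. These statements are equivalent:
\begin{enumerate}
\item[(i)] $\Omega$ contains every $r$-arc whose end points lie in $\Omega$.
\item[(ii)] $\delta_\Omega(\eps)\ge r\ln\cosh(\eps/(2r))$ for all $\eps>0$.
\item[(iii)] $\limsup_{\eps\to0}\delta_\Omega(\eps)/\eps^2\ge1/(8r)$.
\item[(iv)] $\limsup_{\eps\to0}\delta^*_{\Omega,x}(\eps)/\eps^2\ge1/(8r)$ for
all $x\in\partial\Omega$.
\item[(v)] $\Omega$ is convex, $\inte\Omega\ne\emptyset$, and
$\limsup_{\eps\to0}\delta^\circ_{\Omega,x}(\eps)/\eps^2\ge1/(8r)$ for all
$x\in\partial\Omega$ outside a negligible set.
\item[(vi)] $\Omega$ is convex, $\inte\Omega\ne\emptyset$, and the set of
$r$-flat points of $\Omega$ is negligible.
\end{enumerate}
If $X$ is a Hilbert space, each of them holds if and only if $\Omega$ is
$r$-convex.
\end{Theorem}

For a set with at least two points, condition (c) of Theorem~\ref{t:WR}
immediately implies (v), since it places a solid double cone inside $\Omega$.
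Convexity cannot be dropped from (v), as is shown by the two touching Euclidean
balls considered in \cite{WR}. Interior points are needed as well, because a
segment in $\R^3$ is negligible. Condition (iv) requires neither assumption.

The dependence of the scales on the point matters already in
Theorem~\ref{t:WR}. The proof of (c)$\Rightarrow$(a) in \cite{WR} appeals to
\cite[Proposition 5.3]{WR}, which assumes one sequence of scales valid at all
points, whereas (c) provides a threshold that depends on $x$. Our proof does
not use that implication. We use Theorem~\ref{t:WR} only for the last sentence
of Theorem~\ref{t:main}, and only through the equivalence of (a) and (b).

An $r$-convex set in Hilbert space satisfies
$\delta_\Omega(\eps)\ge\eps^2/(8r)$. The function in (ii) is smaller, and the
next result shows that this is unavoidable.

\begin{Prop}\label{p:sharp}
Let $X=\R^2$ with the maximum norm and let $r>0$. There is a compact convex set
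$\Omega$ which satisfies (i)--(vi) and for which
$\delta_\Omega(\eps)=r\ln\cosh(\eps/(2r))$ whenever $0<\eps\le r\ln2$.
\end{Prop}

To derive convexity from (iii) and (iv) we prove the following variant of the
theorem of Tietze and Nakajima. It should be compared with
\cite[Proposition 2.4]{WR}, where whole segments are assumed to lie in $\Omega$
and the scales do not depend on the point.

\begin{Prop}\label{p:convex}
Let $\Omega\subseteq X$ be a closed connected set with at least two points.
Either of the following conditions implies that $\Omega$ is convex and has
interior points.
\begin{enumerate}
\item[(A)] There are arbitrarily small $\eps>0$ such that
$(y+z)/2\in\inte\Omega$ whenever $y,z\in\Omega$ and $\|y-z\|=\eps$.
\item[(B)] For each $x\in\partial\Omega$ there are arbitrarily small $\eps>0$
such that
\begin{equation}\label{e:mid}
y,z\in\Omega\cap\ball(x,50\eps),\ \|y-z\|\ge\eps\ \Longrightarrow\
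(y+z)/2\in\inte\Omega .
\end{equation}
\end{enumerate}
\end{Prop}

Section~\ref{s:prelim} relates the three moduli to flat points.
Proposition~\ref{p:convex} is proved in Section~\ref{s:convex}, and the
remaining results in Section~\ref{s:proofs}.

\section{Preliminaries}\label{s:prelim}

From now on $\Omega\subseteq X$ is closed, and $[x,y]$ is the segment with end
points $x$ and $y$. A curve in $\Omega$ that touches the boundary bounds the
moduli from above.

\begin{Lemma}\label{l:curve}
Let $x\in\partial\Omega$, and let $\gamma$ be a continuous curve in $\Omega$,
defined near $0$, with $\gamma(t)=x+tv+t^2w/2+o(t^2)$ and $v\ne0$. Then
\[
\limsup_{\eps\to0}\frac{\mu(\eps)}{\eps^2}\le\frac{\|w\|}{8\|v\|^2}
\qquad\text{for }\mu=\delta_\Omega\text{ and for }\mu=\delta^*_{\Omega,x}.
\]
\end{Lemma}

\begin{proof}
For small $\eps$, the intermediate value theorem gives $t\in(0,\eps/\|v\|)$
with $\|\gamma(t)-\gamma(-t)\|=\eps$. Then $t=\eps/(2\|v\|)+o(\eps)$, so both
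points lie in $\ball(x,\eps)$. Their midpoint $m$ satisfies
$\|m-x\|=t^2\|w\|/2+o(t^2)$. As $x\in\partial\Omega$, a ball with center $m$
that is contained in $\Omega$ has radius at most $\|m-x\|$.
\end{proof}

\begin{Lemma}\label{l:flat}
If $\Omega$ is convex and $x$ is $r$-flat, then
$\limsup_{\eps\to0}\mu(\eps)/\eps^2<1/(8r)$ for each
$\mu\in\{\delta_\Omega,\delta^*_{\Omega,x},\delta^\circ_{\Omega,x}\}$.
\end{Lemma}

\begin{proof}
Let $v,u,k,g$ be as in \eqref{e:flat}. For the first two moduli,
Lemma~\ref{l:curve} applied to $\gamma(t)=x+tv+g(t)u$ gives the upper bound
$k/8<1/(8r)$.

For the third, fix $c>k/8$. Given a small $\eps$, choose $t=\eps+o(\eps)$ such
that $y=\gamma(t)$ has distance $\eps$ from $x$, and put
$w=(y-x)/t=v+(g(t)/t)u$. Among the unit vectors $n=\alpha u+\beta w$, choose
one with $\alpha$ maximal. Then $\alpha\ge1$, since $u$ is such a vector.
Maximality also gives $\|n+\lambda w\|\ge1$ for all $\lambda$, that is,
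$n\perp x-y$. The coefficients $\alpha,\beta$ stay bounded as $\eps\to0$,
because $w\to v$. Now
\[
\frac{x+y}2+c\eps^2n=x+t'v+su,\qquad
t'=\frac t2+c\eps^2\beta,\quad s=t'\,\frac{g(t)}t+c\eps^2\alpha ,
\]
and $s-g(t')\ge(-k/4+c+k/8)\eps^2+o(\eps^2)>0$ for small $\eps$. By
\eqref{e:flat}, this point is not in $\Omega$. Since $\Omega$ is convex and
contains $(x+y)/2$, it follows that $\delta^\circ_{\Omega,x}(\eps)\le c\eps^2$.
Let $c$ decrease to $k/8$.
\end{proof}

If $g$ is a concave function on an open interval, $g'$ denotes its right
derivative. This function is nonincreasing, so it has a derivative $g''(t)$ at
almost every $t$. At each such $t$, integration yields the second order Taylor
expansion of $g$.

\begin{Lemma}\label{l:section}
Let $\Omega$ be convex, let $e,u$ be linearly independent unit vectors, and let
$I\ni0$ be an open interval with $m+te\in\inte\Omega$ for all $t\in I$. Put
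\[
g(t)=\sup\{s\mid m+te+su\in\Omega\},\qquad t\in I,
\]
and assume $g(0)<\infty$. Then $g$ is finite, positive and concave. If $g''(t)$
exists and $-r g''(t)<\|e+g'(t)u\|^2$, then the point $p(t)=m+te+g(t)u$ is
$r$-flat.
\end{Lemma}

\begin{proof}
The function $g\colon I\to(0,\infty]$ is concave because $\Omega$ is convex.
Being finite at an interior point of $I$, it is finite on $I$. Put
$\sigma=\|e+g'(t)u\|$ and $v=(e+g'(t)u)/\sigma$. Since $g(t)>0$, for
$(\tau,s)$ near $(0,0)$ the point $p(t)+\tau v+su$ belongs to $\Omega$ if and
only if
\[
s\le g(t+\tau/\sigma)-g(t)-g'(t)\tau/\sigma
=\frac{g''(t)}{2\sigma^2}\,\tau^2+o(\tau^2).
\]
This is \eqref{e:flat} with $k=-g''(t)/\sigma^2\in[0,1/r)$.
\end{proof}

\section{The theorem of Tietze and Nakajima along sequences of scales}
\label{s:convex}

In this section $\Omega$ is closed and connected, has at least two points, and
satisfies (A) or (B). Under either condition,
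\begin{equation}\label{e:seg}
\text{every relative interior point of a nondegenerate segment in $\Omega$
lies in $\inte\Omega$,}
\end{equation}
because such a point is the midpoint of chords of all small lengths. So it
suffices to prove that $\Omega$ is convex; the existence of interior points
then follows from \eqref{e:seg}.

We call the connected components of $\inte\Omega$ \emph{cells}. Cells are open,
and their boundaries are contained in $\partial\Omega$. The first step is the
classical argument of sweeping out a triangle; cf.\ \cite{Valentine,WR}.

\begin{Lemma}\label{l:cell}
Every cell is convex.
\end{Lemma}

\begin{proof}
Any two points of a cell $U$ are joined by a polygon in $U$. It therefore
suffices to show that $[a,b]\cup[b,c]\subseteq U$ implies $[a,c]\subseteq U$.
Let $S_t=[b+t(a-b),b+t(c-b)]$. The set
$\mathcal T=\{t\in[0,1]\mid S_t\subseteq U\}$ contains $0$ and is open in
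$[0,1]$, as $S_t$ is compact. If $t\in\cl\mathcal T$, then $S_t\subseteq\Omega$
and the end points of $S_t$ lie in $U$. By \eqref{e:seg},
$S_t\subseteq\inte\Omega$, and so $t\in\mathcal T$. Hence $\mathcal T=[0,1]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:convex} under (A)]
By connectedness, all small distances occur in $\Omega$, so there is a cell
$U$. After a translation, $\ball(0,\rho)\subseteq U$ for some $\rho>0$. The
Minkowski functional $q$ of $U$ is continuous, with $U=\{q<1\}$ and
$\partial U=\{q=1\}$. Take $\eps\le\rho$ as in (A) and define the continuous
function
\[
F(y)=q(y)\max\{0,\,1-\eps/(2\|y\|)\},\qquad F(0)=0 .
\]
Suppose that $F(y)=1$ for some $y\in\Omega$. Then $m=(1-\eps/(2\|y\|))y$ lies
in $\partial U$, and so $\|m\|>\eps$. Hence $z=2m-y$ lies in
$[0,m]\subseteq\Omega$, and $\|y-z\|=\eps$. By (A), $m\in\inte\Omega$, which
contradicts $\partial U\subseteq\partial\Omega$. As $\Omega$ is connected,
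$F<1$ on $\Omega$. Letting $\eps\to0$ gives $q\le1$ on $\Omega$, so
$\Omega=\cl U$.
\end{proof}

For the rest of the section assume (B). We call a pair $(x,\eps)$
\emph{admissible} if $x\in\Omega$, $\Omega\not\subseteq B(x,40\eps)$ and
\eqref{e:mid} holds. Every $x\in\Omega$, interior points included, belongs to
admissible pairs with arbitrarily small $\eps$. Near an admissible pair there
is exactly one large cell, in the following sense.

\begin{Lemma}\label{l:large}
For every admissible pair $(x,\eps)$ there is a cell $U$ such that
\begin{enumerate}
\item[(1)] $U$ meets $\ball(x,10\eps)$ and $\diam U\ge20\eps$;
\item[(2)] every other cell that meets $\ball(x,44\eps)$ has diameter at most
$6\eps$.
\end{enumerate}
\end{Lemma}

\begin{proof}
After scaling, $\eps=1$. Put $W=\Omega\cap\ball(x,50)$ and
$W_0=W\cap\inte\Omega$. The set $W$ is closed, and two points of $W$ at
distance at least $1$ have their midpoint in $W_0$.

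\smallskip\noindent
\textsf{Claim 1:} $W_0$ contains a segment $S$ of length $20$ that meets
$\ball(x,10)$.

By connectedness, $x+40e\in\Omega$ for some unit vector $e$. Taking midpoints
shows that the closed set $T=\{t\in[0,4]\mid x+10te\in W\}$ contains
$0,1,2,3,4$. Every $t\in[1,3]$ can be written as
\[
t=(p+t')/2,\qquad p\in\{0,1,3,4\},\quad t'\in[1,3],\quad |p-t'|\ge1 .
\]
Indeed, take $p=0,1,3,4$ on $[1,\frac32]$, $[\frac32,2]$, $[2,\frac52]$,
$[\frac52,3]$, respectively. By induction on the denominator, $T$ contains all
dyadic rationals in $[1,3]$, and so $[1,3]\subseteq T$. The same representation
now shows that $S=[x+10e,x+30e]$ lies in $W_0$.

\smallskip\noindent
\textsf{Claim 2:} Two parallel segments of length $3$ in $W_0$ lie in the same
cell.

Let $m_0,m_1$ be their midpoints and $v$ a unit vector in their direction. For
$\lambda\in[0,1]$ put $m_\lambda=(1-\lambda)m_0+\lambda m_1$ and
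$S_\lambda=[m_\lambda-v/2,m_\lambda+v/2]$. The set
$\Lambda=\{\lambda\mid S_\lambda\subseteq W\}$ is closed and contains $0$ and
$1$. Let $\lambda\in\Lambda$, $j\in\{0,1\}$ and $|\tau|\le1/2$. For both values
$\theta=\pm1/2$, the point $m_{(j+\lambda)/2}+\tau v$ is the midpoint of
\[
m_j+(2\tau-\theta)v\in W\quad\text{and}\quad m_\lambda+\theta v\in W .
\]
The difference vectors of these two pairs differ by $2v$, so one of them has
norm at least $1$. Thus $S_{(j+\lambda)/2}\subseteq W_0$. It follows that
$\Lambda$ contains all dyadic rationals in $[0,1]$, so $\Lambda=[0,1]$. One
more application of the same step gives $[m_0,m_1]\subseteq W_0$, which proves
the claim.

\smallskip
Let $U$ be the cell containing $S$. It satisfies (1).

\smallskip\noindent
\textsf{Claim 3:} Every segment $S'\subseteq W_0$ of length $6$ lies in $U$.

The two end pieces of $S$ of length $6$ are at distance $8$ from each other.
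Hence one of them, say $S''$, is at distance at least $1$ from $S'$. The convex
set $(S'+S'')/2$ therefore lies in $W_0$, and so in a single cell. It contains
a segment of length $3$ parallel to $S'$ and another parallel to $S''$. By
Claim~2, that cell contains both $S'$ and $S''$, so it is $U$.

\smallskip
Finally, let $V\ne U$ be a cell containing a point $p\in\ball(x,44)$. As $V$ is
convex, Claim~3 shows that $V\subseteq B(p,6)$. Hence $V\subseteq W_0$, and
Claim~3 applied again gives $\diam V\le6$.
\end{proof}

Neighboring points may be admissible only at very different scales, so their
large cells need not coincide. The next lemma shows that one cell nevertheless
controls a whole chain of such points.

\begin{Lemma}\label{l:chain}
Let $(x_i,\eps_i)$, $1\le i\le n$, be admissible pairs, with cells $U_i$ as in
Lemma~\ref{l:large}. Assume that the balls $B_i=B(x_i,\eps_i)$ satisfy
$B_i\cap B_{i+1}\ne\emptyset$ for $i<n$. Let $U$ be a cell of largest diameter
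among $U_1,\dots,U_n$. Then each $B_k$ is contained in $\ball(x_j,33\eps_j)$
for some $j$ with $U_j=U$.
\end{Lemma}

\begin{proof}
We use induction on $n$. There is nothing to prove for indices with $U_k=U$,
which covers the case $n=1$. Let $J$ be a maximal block of consecutive indices
$k$ with $U_k\ne U$. There are $i\in J$ and $j\in\{i-1,i+1\}$ with $U_j=U$.

Let $V$ be a cell of largest diameter among the $U_k$, $k\in J$. Then $V\ne U$
and $\diam V\le\diam U$. The induction hypothesis, applied to the block $J$,
assigns to each $k\in J$ an index $l(k)\in J$ such that
\[
U_{l(k)}=V\quad\text{and}\quad B_k\subseteq\ball(x_{l(k)},33\eps_{l(k)}).
\]
Put $l=l(i)$. Since $B_i$ meets $B_j$, we have $\|x_j-x_l\|\le\eps_j+33\eps_l$.

Suppose that $\eps_j\le\eps_l$. Then $U$ meets $\ball(x_l,44\eps_l)$, and
Lemma~\ref{l:large} gives $\diam U\le6\eps_l<20\eps_l\le\diam V$, a
contradiction. Thus $\eps_l<\eps_j$. The cell $V$ has a point within distance
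$\eps_j+43\eps_l\le44\eps_j$ of $x_j$, so $\diam V\le6\eps_j$. Part (1) of
Lemma~\ref{l:large} now yields $\eps_{l(k)}\le\frac3{10}\eps_j$ for all
$k\in J$. Every point of $B_k$, $k\in J$, is within $43\eps_{l(k)}$ of a point
of $V$. Its distance from $x_j$ is therefore at most
\[
43\eps_{l(k)}+\diam V+43\eps_l+\eps_j
\le\bigl(86\cdot\tfrac3{10}+7\bigr)\eps_j<33\eps_j .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:convex} under (B)]
Let $a,b\in\Omega$ and $\eta>0$. The open balls $B(x,\eps)$ with $(x,\eps)$
admissible and $\eps\le\eta$ cover $\Omega$. The points of $\Omega$ that can be
reached from $a$ by a finite chain of these balls form a relatively open and
closed set. So there is a chain as in Lemma~\ref{l:chain} with $a\in B_1$ and
$b\in B_n$. By Lemmas~\ref{l:chain} and \ref{l:large}, both $a$ and $b$ are
within distance $43\eta$ of one cell $U$. As $U$ is convex, the same holds for
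every point of $[a,b]$. Since $\eta$ is arbitrary and $\Omega$ is closed,
$[a,b]\subseteq\Omega$.
\end{proof}

\section{Proof of the main results}\label{s:proofs}

The central step leads from almost everywhere information to the global bound.
It replaces the iterated improvement of the radius in \cite{BR11,WR}, which
depends on Euclidean trigonometry, by a differential inequality in plane
sections.

\begin{Prop}\label{p:bound}
Let $r>0$, and let $\Omega$ be closed and convex with $\inte\Omega\ne\emptyset$.
If the set $E$ of its $r$-flat points is negligible, then
$\delta_\Omega(\eps)\ge r\ln\cosh(\eps/(2r))$ for all $\eps>0$.
\end{Prop}

\begin{proof}
We have to show that $z\in\Omega$ whenever $x,y\in\Omega$ and
\begin{equation}\label{e:triple}
\|z-(x+y)/2\|<r\ln\cosh(\|x-y\|/(2r)).
\end{equation}
Condition \eqref{e:triple} is open, $\Omega=\cl\inte\Omega$, and $E$ is
negligible. By approximation we may therefore assume that $x,y\in\inte\Omega$,
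that $x,y,z$ are affinely independent, and that their affine hull meets $E$ in
a set of length zero. Put
\[
m=\frac{x+y}2,\qquad h=\frac{\|y-x\|}2,\qquad e=\frac{y-x}{2h},\qquad
u=\frac{z-m}{\|z-m\|},
\]
and define $g$ as in Lemma~\ref{l:section} on an open interval
$I\supseteq[-h,h]$. It suffices to prove
\begin{equation}\label{e:goal}
g(0)\ge r\ln\cosh(h/r),
\end{equation}
and we may assume that $g(0)$ is finite.

The set $\{t\in I\mid p(t)\in E\}$ is a Lipschitz image of a set of length
zero, so it has Lebesgue measure zero. By Lemma~\ref{l:section},
$-rg''\ge\|e+g'u\|^2$ almost everywhere. Choose a linear functional $f$ of norm
$1$ with $f(e)=1$, and put $c=f(u)\in[-1,1]$. Then $\|e+g'u\|\ge|1+cg'|$. The
distributional derivative $Dg'$ of the nonincreasing function $g'$ is a measure
with absolutely continuous part $g''\,dt$ and nonpositive singular part. Hence
\begin{equation}\label{e:riccati}
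Dg'+\frac1r(1+cg')^2\,dt\le0\qquad\text{on }I.
\end{equation}

If $c=0$, this says that $g(t)+t^2/(2r)$ is concave. As $g(\pm h)>0$, we obtain
$g(0)\ge h^2/(2r)\ge r\ln\cosh(h/r)$.

If $c\ne0$, consider the locally Lipschitz function
\[
\psi(t)=\exp\bigl((ct+c^2g(t))/r\bigr),\qquad \psi'=\psi\cdot(c+c^2g')/r .
\]
The product rule for a locally Lipschitz function and a monotone function,
together with \eqref{e:riccati}, gives
\[
D\psi'=\frac{c^2}r\,\psi\cdot\Bigl(Dg'+\frac1r(1+cg')^2\,dt\Bigr)\le0 .
\]
So $\psi$ is concave. Using $g(\pm h)>0$ again, we find
\[
\exp(c^2g(0)/r)=\psi(0)\ge\frac{\psi(h)+\psi(-h)}2\ge\cosh(ch/r).
\]
Since $\tanh$ is concave on $[0,\infty)$ and vanishes at $0$, we have
$|c|\tanh(|c|s)\ge c^2\tanh s$ for $s\ge0$. Integration yields
$\ln\cosh(cs)\ge c^2\ln\cosh s$, and \eqref{e:goal} follows.
\end{proof}

The next proof deforms a chord into the given arc, as is done for circular arcs
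in the proof of \cite[Theorem 1.2]{WR}. The bound on the length of an $r$-arc
serves to control the curvature during the deformation.

\begin{Prop}\label{p:arc}
Let $r>0$, and let $\Omega$ be closed and convex with $\inte\Omega\ne\emptyset$.
If $\limsup_{\eps\to0}\delta_\Omega(\eps)/\eps^2\ge1/(8r)$, then $\Omega$
contains every $r$-arc with end points in $\Omega$.
\end{Prop}

\begin{proof}
We may assume $0\in\inte\Omega$. Let $\gamma$ be such an arc, and put
$M=\max\|\gamma'\|$, $d=\gamma(1)-\gamma(0)$ and $\ell(t)=\gamma(0)+td$. Since
\[
\int_0^1\|\gamma''\|\,dt\le\frac Mr\int_0^1\|\gamma'\|\,dt\le\frac M3,
\]
any two values of $\gamma'$ differ by at most $M/3$. Hence
$\|\gamma'\|\ge2M/3$ on $[0,1]$, and the mean value inequality gives
\[
\|\gamma'-d\|\le M/3\le\tfrac12\|\gamma'\|,\qquad \|d\|\le\tfrac32\|\gamma'\|.
\]
Fix $s_0\in(0,1)$ and $\eta>0$ with $3\eta<(1-\sqrt{s_0})^2$. For $s\in[0,s_0]$
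let $\gamma_s=(1-\eta)\ell+s(\gamma-\ell)$. Then
$\gamma_s'=\gamma'-(1-s)(\gamma'-d)-\eta d$, so that
\[
\|\gamma_s'\|\ge\frac{1+s-3\eta}2\,\|\gamma'\|>\sqrt s\,\|\gamma'\|,
\qquad
r\|\gamma_s''\|\le s\|\gamma'\|^2<\|\gamma_s'\|^2 .
\]
The set $\mathcal T=\{s\in[0,s_0]\mid\gamma_s([0,1])\subseteq\inte\Omega\}$
contains $0$ and is open in $[0,s_0]$. Let $s\in\cl\mathcal T$. Then $\gamma_s$
is a curve in $\Omega$, and its end points, being those of $\gamma_0$, lie in
$\inte\Omega$. If $\gamma_s(t)\in\partial\Omega$ for some $t\in(0,1)$, then
Lemma~\ref{l:curve} and the last displayed inequality give
$\limsup_{\eps\to0}\delta_\Omega(\eps)/\eps^2<1/(8r)$, contrary to the
hypothesis. So $\mathcal T$ is closed, and $s_0\in\mathcal T$. Let first
$\eta\to0$ and then $s_0\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Condition (iii) implies (A), and (iv) implies (B). In both cases $\Omega$ is
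convex with interior points by Proposition~\ref{p:convex}, and it has no
$r$-flat points by Lemma~\ref{l:flat}. Under (v), the same lemma shows that all
$r$-flat points lie in the exceptional set. So each of (iii), (iv) and (v)
implies (vi).

Proposition~\ref{p:bound} shows that (vi) implies (ii), and (ii) implies (iii)
because $\ln\cosh s=s^2/2+O(s^4)$. In particular, under (ii) the set $\Omega$
is convex with interior points. Every chord of length at least $\eps$ then
contains a chord of length $\eps$ with the same midpoint, so
$\delta^*_{\Omega,x}\ge\delta_\Omega$. Also
$\delta^\circ_{\Omega,x}\ge\delta_\Omega$ by definition. Hence (ii) implies
(iv) and (v), and conditions (ii)--(vi) are equivalent. They imply (i) by
Proposition~\ref{p:arc}.

Assume (i) and fix $c\in(0,1/r)$. For $x,y\in\Omega$ with $\|x-y\|=\eps$ and
for $\|u\|\le1$, let
\[
\gamma(t)=x+t(y-x)+\tfrac12c\eps^2t(1-t)u,\qquad t\in[0,1].
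\]
Then $\|\gamma''\|\le c\eps^2$, and $\|\gamma'\|$ differs from $\eps$ by at
most $c\eps^2/2$. So $\gamma$ is an $r$-arc once $\eps$ is below a bound that
depends only on $c$ and $r$. For such $\eps$ we get
$\gamma(1/2)=(x+y)/2+c\eps^2u/8\in\Omega$, and therefore
$\delta_\Omega(\eps)\ge c\eps^2/8$. Letting $c$ increase to $1/r$ gives (iii).

Finally, let $X$ be a Hilbert space. If $\Omega$ is $r$-convex, then (b) of
Theorem~\ref{t:WR} holds, and so does (iii). Conversely, assume (iii). The
implication (iii)$\Rightarrow$(ii), applied to every radius for which (iii)
holds, shows that
\begin{equation}\label{e:lim}
\liminf_{\eps\to0}\delta_\Omega(\eps)/\eps^2
=\limsup_{\eps\to0}\delta_\Omega(\eps)/\eps^2 .
\end{equation}
Thus (b) holds, and $\Omega$ is $r$-convex.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:limit}]
Convexity gives $\delta_\Omega\ge0$, so we may assume that the upper limit is
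positive. Then (iii) holds for some radius. The derivation of \eqref{e:lim} did
not use the inner product, so the limit exists in $(0,\infty]$.

By (vi), $\Omega$ has an interior point $m$. Let $u$ be the unit vector
pointing from $m$ to some point outside $\Omega$, and let $e$ be a unit vector
independent of $u$. The function $g$ of Lemma~\ref{l:section} is finite, and
$g''(t)$ exists for some $t$. The point $p(t)$ is then $r$-flat for all
sufficiently small $r>0$, and the limit is finite by Lemma~\ref{l:flat}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:sharp}]
After scaling, $r=1$. Let $L=\ln2$ and $\varphi(\xi)=\xi-e^\xi$. On $[0,L]$ the
function $\varphi$ is strictly concave, and $-1\le\varphi'\le0$. Put
\[
\Omega=\{(\xi,\zeta)\mid 0\le\xi\le L,\
\varphi(0)+\varphi(L)-\varphi(L-\xi)\le\zeta\le\varphi(\xi)\}.
\]
This is a centrally symmetric compact convex set with interior points. It is
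bounded by the graph of $\varphi$ and the reflection of that graph in the
center.

Suppose that $x=(\xi,\varphi(\xi))$ with $0<\xi<L$ is $1$-flat, with $v,u,k,g$
as in \eqref{e:flat}. For small $t$, the boundary point $x+tv+g(t)u$ lies on
the graph of $\varphi$. Comparing first order terms gives
$v_2=\varphi'(\xi)v_1$, and so $|v_1|=1$. Comparing second order terms gives
\[
e^\xi=k\,(u_2-\varphi'(\xi)u_1)\le k\,(1+|\varphi'(\xi)|)=ke^\xi,
\]
which contradicts $k<1$. By symmetry, no point other than the two corners can
be $1$-flat. Thus (vi) holds, and with it (i)--(v).

For $0<\eps\le L$, the points $(0,\varphi(0))$ and $(\eps,\varphi(\eps))$ are
at distance $\eps$. If $m$ is their midpoint and $\xi=\ln((1+e^\eps)/2)$, then
\[
(\xi,\varphi(\xi))=m+\ln\cosh(\eps/2)\cdot(1,1).
\]
This is a boundary point of $\Omega$, so
$\delta_\Omega(\eps)\le\ln\cosh(\eps/2)$. The opposite inequality is (ii).
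\end{proof}

\end{document}
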